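# Optimal Bias Removal and Jackknife Inference for Multiscale Generalized U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed combination of subsample averages at several sizes removes bias terms whose exponents are known. We determine what it can achieve when they are not. Suppose the kernels have bounded fourth moments, and the bias at a Poisson subsample size with mean $\lambda$ is a mixture of powers $\lambda^{-\alpha}$ with bounded total variation. The exponents are known only to lie in a closed set $E\subset\{\operatorname{Re}\alpha\ge a\}$, where $a>0$. Let $r(E)$ be half the probability that planar Brownian motion from the origin reaches the line $\operatorname{Re}\alpha=-1/2$ before it reaches $E$. Deterministic weights attain the rate $n^{-r(E)+\eta}$ for every $\eta>0$, and no estimator improves the exponent uniformly over this class. For unknown real exponents, the single-scale exponent $r_1=a/(2a+1)$ becomes $(2/\pi)\arcsin\sqrt{r_1}$. For centered random forests with uniform covariates in a fixed dimension $k\ge 2$ and Hölder regression functions, we find the exact exponent of the best weights. For additive functions it is of order $1/\log k$, against $1/k$ for the best single subsample size. Under a non-cancellation condition, which we verify for these forests and for distributional nearest neighbors with nondegenerate noise, the ordinary jackknife gives asymptotically exact confidence intervals for the true target at these rates.

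**MSC:** Primary 62G05, 62F40; secondary 62G08, 62C20, 30C85.

**Keywords:** Jackknife, generalized U-statistics, bias correction, harmonic measure, nearest neighbors, random forests.

## 1. Introduction

A consistent variance estimator turns an asymptotically normal subsample average into a confidence interval for its own mean. The target is usually something else, such as a regression function, and the interval covers it only when the bias is negligible. If the bias at subsample size $s$ has order $s^{-a}$ and the variance has order $s/n$, tuning $s$ gives at best the rate $n^{-r_1}$, where $r_1=a/(2a+1)$. For local learners, $a$ is typically of the order of one over the dimension.

The two-scale distributional nearest-neighbor (TDNN) estimator [6] does better by combining two sizes so that the leading bias term cancels. Juergens [10] justifies the jackknife for it, and identifies a non-cancellation bound as the missing step for more scales. The construction itself needs a bias expansion with known exponents. For nearest neighbors those exponents depend on the local geometry of the design. For a forest fitted to a rough regression function, there need not be an expansion at all.

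We find the best rate that a combination of subsample sizes can guarantee without such an expansion. We assume bounded fourth kernel moments, and that the bias is a mixture of powers with exponents in a known closed set $E\subset\mathbb C$. The mixture has bounded total variation but is otherwise arbitrary. The optimal rate exponent is then

$$
r(E)=\tfrac12\,\mathbb P\bigl(\text{planar Brownian motion from }0\text{ reaches }\{\operatorname{Re}\alpha=-\tfrac12\}\text{ before }E\bigr).\tag{1.1}
$$

Up to an arbitrarily small loss in the exponent, it is attained by weights that depend on the learner only through $E$. The lower bound holds against all estimators. Three cases of the formula follow.

| What is known about the bias | $E$ | $r(E)$ |
|---|---|---|
| It is $O(s^{-a})$ | $\{\operatorname{Re}\alpha\ge a\}$ | $r_1$ |
| Known powers, with remainder $O(s^{-b})$ | a finite set and $\{\operatorname{Re}\alpha\ge b\}$ | $b/(2b+1)$ |
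| Unknown real powers, all at least $a$ | $[a,\infty)$ | $\frac2\pi\arcsin\sqrt{r_1}$ |

The first two rows recover the classical rates. The third shows that a small exponent $r_1$ can be raised to about $\frac2\pi\sqrt{r_1}$ without estimating any bias term.

We give two applications. For distributional nearest neighbors (DNN) in a metric space, we obtain exact asymptotic jackknife intervals at these rates when the radial regression function is such a mixture. For centered random forests with uniform covariates, Hölder continuity alone confines the exponents to an explicit set, because the split coordinates are random. For additive Lipschitz functions, combining sizes raises the forest's exponent from $0.064$ to $0.133$ in dimension $10$, and from $0.007$ to $0.070$ in dimension $100$. No deterministic weights give a larger exponent, and the jackknife remains valid.

### Related Literature

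One line of work studies inference for U-statistics of growing order. It includes central limit theorems [15, 24] and variance estimation [10, 25]. These results are either centered at the mean of the ensemble or require a negligible bias. Our jackknife lemma follows the projection argument of [10]. The new input is a lower bound on the first projection when the number of scales grows with $n$.

A second line cancels bias terms with known exponents, beginning with the generalized jackknife [21]. Nearest-neighbor versions appear in [1, 6, 14, 20], and a version for Mondrian forests in [5]. They correspond to the second row of the table, and their gains come from additional smoothness. Centered forests were studied in [2, 3]. Klusowski [11] obtained an exponent of order $1/k$ for Lipschitz functions of $k$ variables and showed that it is sharp for the ordinary forest. Lower bounds for single trees under additive models are given in [22].

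Our tools come from a third line. Harmonic measure is the classical measure of stability in analytic continuation [19, 23], and an arcsine exponent arises in the deterministic extrapolation of completely monotone functions [4]. The duality between linear estimators and two-point lower bounds is developed in [7, 17]. The observation that binomial thinning restricts a generating function to a small disc is used for population recovery in [13, 16]. To our knowledge, the rate (1.1) for subsampled learners, the forest exponents, and the accompanying inference results are new.

### Notation

The sample $D_{[n]}=(Z_1,\dots,Z_n)$ is i.i.d. The set $L_{n,s}$ consists of the $s$-subsets of $[n]$, and $D_\ell$ is the subsample indexed by $\ell$. We write $\|\nu\|$ for the total variation of a complex measure and $[\zeta^N]G(\zeta)$ for a Taylor coefficient at zero. The symbol $\rightsquigarrow$ denotes weak convergence. Constants in $\lesssim$ may depend on fixed parameters and on the constants in the assumptions, but not on $n$.

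### Paper Organization

Section 2 defines the estimators and the bias model. Section 3 states the rate, its optimality, and the jackknife theorem. Section 4 treats nearest neighbors and forests, and Section 5 concludes. The appendices contain the general proofs, the DNN arguments, and the forest arguments, in that order.

## 2. Multiscale Generalized U-Statistics

A *base learner* is a sequence of real kernels $h_s(D_{[s]};\omega)$, $s\ge1$, each symmetric in its observations. The auxiliary randomness $\omega$ is independent of the data. Put $\theta_s=\mathbb E h_s$ and $h_s^{(1)}(Z_1)=\mathbb E[h_s\mid Z_1]-\theta_s$.

**Definition 2.1 (Multiscale Generalized U-Statistic).** *Weights* are deterministic real numbers $w_1,\dots,w_S$ with $S\le n$ and $\sum_s w_s=1$. The associated statistic is

$$
\hat\theta_w=\sum_{s=1}^S w_sU_{n,s},\qquad U_{n,s}=\binom ns^{-1}\sum_{\ell\in L_{n,s}}\mathbb E_\omega\, h_s(D_\ell;\omega).
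$$

We write

$$
\sigma_n^2=\operatorname{Var}(\hat\theta_w),\qquad A(w)=\sum_s|w_s|\sqrt s,\qquad g_w=\sum_s s\,w_s\,h_s^{(1)}.
$$

**Assumption 1 (Kernel Moments).** $\mathbb E h_s^4\le M^4$ for every $s$.

The Hájek projection of $\hat\theta_w$ is $n^{-1}\sum_i g_w(Z_i)$. Hoeffding's bound $\operatorname{Var}(U_{n,s})\le (s/n)\operatorname{Var}(h_s)$ [9] therefore gives

$$
\|g_w\|_2^2/n\le\sigma_n^2\le M^2A(w)^2/n.\tag{2.1}
$$

We describe the bias on a continuous scale. For $\lambda\ge1$, let $s_\lambda$ be the maximum of $1$ and a Poisson variable with mean $\lambda$.

**Definition 2.2 (Bias Exponents).** An *exponent set* is a nonempty closed set $E\subset\mathbb C$, symmetric under conjugation, with $a=\inf_{\alpha\in E}\operatorname{Re}\alpha>0$. Let $b(E)\in[a,\infty]$ be the infimum of those $b$ for which $\{\operatorname{Re}\alpha\ge b\}\subset E$.

A complex sequence $(d_s)$ *has exponents in $E$* if, for every finite $b\in[a,b(E)]$, there are a constant $M_b$ and a complex measure $\nu_b$ on $E$ such that $\sup_s|d_s|\le M_b$, $\|\nu_b\|\le M_b$, and

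$$
\Bigl|\mathbb E\,d_{s_\lambda}-\int_E\lambda^{-\alpha}\,\nu_b(d\alpha)\Bigr|\le M_b\lambda^{-b}\qquad(\lambda\ge1).\tag{2.2}
$$

**Assumption 2 (Bias Model).** For the target $\theta$, the sequence $\theta_s-\theta$ has exponents in $E$.

An unstructured remainder $O(s^{-b})$ is encoded by including the half-plane $\{\operatorname{Re}\alpha\ge b\}$ in $E$. Nonreal exponents describe oscillation in $\log s$.

**Remark 1.** A Taylor expansion about $\lambda$ expresses $\mathbb E s_\lambda^{-\alpha}$, to any order, through the powers $\lambda^{-\alpha-j}$, $j\ge 0$. The expansion is locally uniform in $\alpha$. Hence $d_s=\int_a^\infty s^{-\alpha}\nu(d\alpha)$ has exponents in $[a,\infty)$ whenever $\|\nu\|<\infty$. So does every sequence with a full asymptotic expansion in real powers $s^{-\alpha_j}$, where $a\le\alpha_j\to\infty$.

Let $p(E)$ be the probability that planar Brownian motion from $0$ reaches $E$ before the line $\operatorname{Re}\alpha=-1/2$. Then $r(E)=(1-p(E))/2$. Gambler's ruin for the real part gives

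$$
p(E)\le\frac1{2a+1},\qquad\text{that is,}\qquad r(E)\ge r_1=\frac a{2a+1}.\tag{2.3}
$$

## 3. Optimal Bias Removal and Consistent Variance Estimation

The weights act on a power $s^{-\alpha}$ through the analytic function $\sum_s w_ss^{-\alpha}$. This function equals one at the origin and should be small on $E$. On the line $\operatorname{Re}\alpha=-1/2$ it is bounded by $A(w)$, the quantity that controls the variance. The first theorem balances these requirements.

**Theorem 3.1 (Bias Removal with Unknown Exponents).** *Let $E$ be an exponent set, $p=p(E)$, $0<\eta\le r_1/3$, and $T=n^{1/2+\eta}$. For all large $n$ there are weights, depending only on $(n,E,\eta)$, such that*

$$
S\le3n^{1-r_1},\qquad A(w)\lesssim n^{\eta^2}T^{p},\qquad\Bigl|\sum_s w_sd_s\Bigr|\lesssim n^{\eta^2}T^{p-1}\tag{3.1}
$$

*for every sequence $(d_s)$ with exponents in $E$. The last constant depends on the sequence only through the $M_b$. Consequently, under Assumptions 1 and 2,*

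$$
\bigl(\mathbb E(\hat\theta_w-\theta)^2\bigr)^{1/2}\lesssim n^{-r(E)+\eta}.
$$

The proof is in Appendix A.3. The exponent cannot be improved under these assumptions, even by an estimator that does not use subsampling.

**Theorem 3.2 (Optimality).** *Let $X$ be uniform on $(0,1)$ and $Y=\mu(X)+\varepsilon$, with independent standard normal noise. Let $\mathcal M(E)$ consist of the finite sums*

$$
\mu(u)=\theta+\sum_j\operatorname{Re}(c_ju^{\alpha_j}),\qquad|\theta|\le1,\quad\sum_j|c_j|\le1,\quad\alpha_j\in E.
$$

*The nearest-neighbor learner at $0$ satisfies Assumptions 1 and 2 throughout $\mathcal M(E)$, with common constants. For every $\eta>0$,*

$$
\liminf_n\ \inf_{\tilde\theta}\ \sup_{\mu\in\mathcal M(E)}\mathbb P_\mu\bigl(|\tilde\theta-\theta|\ge n^{-r(E)-\eta}\bigr)\ge\tfrac12,
$$

*where the infimum is over all estimators. An interval with coverage at least $1-\gamma-o(1)$ uniformly over $\mathcal M(E)$ has, at $\mu=0$, length at least $n^{-r(E)-\eta}$ with probability at least $1-2\gamma-o(1)$.*

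The proof is in Appendix B.2.

**Corollary 3.3 (Arcsine Law).** *For $E=[a,\infty)$, the exponent in Theorems 3.1 and 3.2 is $r(E)=\frac2\pi\arcsin\sqrt{r_1}$.*

*Proof.* The function $\frac2\pi\operatorname{Re}\arcsin\frac{2\alpha+1}{2a+1}$ is bounded and harmonic on $\{\operatorname{Re}\alpha>-1/2\}\setminus E$. Its boundary values are $0$ on the line and $1$ on $E$. Thus $p(E)=\frac2\pi\arcsin(1-2r_1)$, and $r(E)=\frac1\pi\arccos(1-2r_1)=\frac2\pi\arcsin\sqrt{r_1}$. ∎

We turn to inference with the ordinary jackknife,

$$
\hat\sigma_{JK}^2=\frac{n-1}n\sum_{i=1}^n\bigl(\hat\theta_w(D_{[n],-i})-\hat\theta_w(D_{[n]})\bigr)^2 .
$$

Here $D_{[n],-i}$ omits observation $i$, and the weights are held fixed after deletion. Large signed weights could cancel the first projection and destroy Hájek dominance. The next condition rules this out.

**Assumption 3 (Analytic Non-Cancellation Condition).** There are functions $\phi_s$, analytic on $\{\operatorname{Re}\alpha>-1/2\}$, with the following properties.

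1. $\phi_s(0)=1$ for every $s$.
2. For $\alpha\in E$, the sequence $(\phi_s(\alpha))_s$ has exponents in $E$, with constants independent of $\alpha$.
3. For each $\rho\in(0,1/2)$ there is a constant $C_\rho$ such that $|\sum_sw_s\phi_s(\alpha)|\le C_\rho\|g_w\|_2$ for all weights and all $\alpha$ with $\operatorname{Re}\alpha\ge-\rho$.

In the applications, $\phi_s(\alpha)$ is the mean response of the learner to a signal that behaves like $u^\alpha$ at probability distance $u$ from the target. Such a signal is square-integrable when $\operatorname{Re}\alpha>-1/2$.

**Theorem 3.4 (Jackknife Inference for the True Target).** *Under Assumptions 1–3, the weights of Theorem 3.1 satisfy*

$$
\frac{\hat\sigma_{JK}^2}{\sigma_n^2}\xrightarrow{\ \mathbb P\ }1,\qquad\frac{\hat\theta_w-\theta}{\hat\sigma_{JK}}\rightsquigarrow\mathcal N(0,1),\qquad\hat\sigma_{JK}=O_{\mathbb P}\bigl(n^{-r(E)+\eta}\bigr).
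$$

*These conclusions hold uniformly over learners and distributions that satisfy the assumptions with the same constants.*

The proof is in Appendix A.4. It uses the same inequality as the lower bound: weights that remove this much bias must have a large first projection.

**Remark 2 (Computation).** The rate in Theorem 3.1 needs only $n$ fits of the base learner. For each fit, draw $s$ with probability proportional to $|w_s|$, draw a subsample and $\omega$, and record $\operatorname{sign}(w_s)\,h_s\sum_j|w_j|$. Averaging these values adds variance at most $M^2A(w)^2/n$. Theorem 3.4 concerns the complete statistic only.

**Remark 3 (A Bounded Number of Terms).** Theorem 3.2 allows arbitrarily many powers. Suppose instead that (2.2) holds for a given $b$ with at most $J$ atoms, all in $\{\operatorname{Re}\alpha\ge a\}$. Then Prony's method, which is nonlinear, attains $n^{-b/(2b+1)}$.

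To see this, estimate $\mathbb E\theta_{s_\lambda}$ at $\lambda=2^tn^{1/(2b+1)}$, $0\le t\le2J$. Fit $\tilde\theta+\sum_{j\le J}c_jz_j^t$, with $|z_j|\le2^{-a}$, by minimizing the largest residual to within $1/n$. The fitted and true sequences differ by $O_{\mathbb P}(n^{-b/(2b+1)})$. Let $Q$ be the monic polynomial whose roots are the $2J$ fitted and true bases. Its coefficients are bounded, and applying them to the difference leaves $Q(1)(\tilde\theta-\theta)$, where $|Q(1)|\ge(1-2^{-a})^{2J}$.

## 4. Application to Nearest Neighbors and Random Forests

We now estimate a regression function at a fixed point $x$, so that $\theta=\mu(x)$.

**Assumption 4 (Regression Model).** $Z=(X,Y)$ and $Y=\mu(X)+\varepsilon$, where $\mu$ is bounded. Almost surely, $\mathbb E[\varepsilon\mid X]=0$, $\mathbb E[\varepsilon^2\mid X]\ge\underline\sigma^2>0$, and $\mathbb E[\varepsilon^4\mid X]\le\overline\sigma^4$.

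Both learners below have the form $h_s=\sum_{i\le s}W_{s,i}Y_i$. The $W_{s,i}$ are nonnegative, sum to one, and depend only on the covariates and $\omega$. Assumption 1 then follows from Jensen's inequality.

Define the localizer $K_w(y)=\sum_s s\,w_s\,\mathbb E[W_{s,1}\mid X_1=y]$. Since $g_w(Z)$ is $K_w(X)\varepsilon$ plus a function of $X$,

$$
\mathbb E\hat\theta_w=\mathbb E[K_w(X)\mu(X)],\qquad\|g_w\|_2\ge\underline\sigma\,\|K_w\|_2.\tag{4.1}
$$

### 4.1. Distributional Nearest Neighbors

Let $X$ take values in a metric space, and suppose $\operatorname{dist}(X,x)$ has a continuous distribution function $F_x$. The DNN kernel returns the response of the subsample point closest to $x$. Put $U=F_x(\operatorname{dist}(X,x))$, and let $\bar\mu(u)=\mathbb E[Y\mid U=u]$ be the radial regression function.

**Theorem 4.1 (Multiscale DNN).** *Let Assumption 4 hold. Suppose that for every finite $b\in[a,b(E)]$ there is a measure $\nu_b$ on $E$ with $\|\nu_b\|\le M_b$ and*

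$$
\Bigl|\bar\mu(u)-\mu(x)-\int_Eu^\alpha\,\nu_b(d\alpha)\Bigr|\le M_bu^b\qquad(0<u<1).\tag{4.2}
$$

*Then Assumptions 1–3 hold, and Theorems 3.1 and 3.4 apply with $\theta=\mu(x)$.*

The proof is in Appendix B.1. The expansion behind the TDNN estimator in dimension $k$ corresponds to $E=\{2/k\}\cup\{\operatorname{Re}\alpha\ge4/k\}$. Brownian motion does not hit points, so $r(E)=4/(k+8)$.

With $E=[a,\infty)$, a single sequence of weights serves every model whose radial regression function has a full expansion in real powers at least $a$. Beyond this lower bound on the powers, no knowledge of the dimension or of the design near $x$ is needed.

**Remark 4 (Finitely Many Scales).** The case raised in [10] has a short direct answer. Suppose the weights are supported on $[cS,S]$ and $\sum_s|w_s|\le C$. As a function of $u$, $K_w=\sum_s s\,w_s(1-u)^{s-1}$ integrates to one. Its absolute integral over $u>B/S$ is at most $Ce^{-cB}$, which is below $1/2$ for a large constant $B$. Cauchy–Schwarz gives $\|K_w\|_2^2\ge S/(4B)$. Under Assumption 4, Lemma A.3 then yields Hájek dominance and jackknife consistency whenever $S=o(n)$.

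### 4.2. Centered Random Forests

Let $X$ be uniform on $[0,1)^k$, and fix $x\in[0,1)^k$. Starting from $C_0=[0,1)^k$, choose a coordinate uniformly at random, halve the current cell along it, and keep the half that contains $x$. Independent repetition produces cells $C_0\supset C_1\supset\cdots$, and $\omega$ records the chosen coordinates. The tree kernel $h_s$ averages the responses in the last cell that contains a subsample point. Thus $U_{n,s}$ is a forest of fully grown centered trees.

For $1\le q\le k$ and $0<\beta\le1$, let $\mathcal H_{q,\beta}$ consist of the functions

$$
\mu(y)=\sum_{J\subset[k],\,|J|=q}\mu_J(y_J),\qquad|\mu_J|\le1,\quad|\mu_J(y)-\mu_J(y')|\le\|y-y'\|_\infty^\beta.
$$

The case $q=1$ is the additive model, and $q=k$ is the full Hölder class. Define

$$
\mathcal D_{q,\beta}=\bigcup_{l=1}^q\Bigl\{z\in\mathbb C:\Bigl|z-1+\frac lk\Bigr|\le\frac lk\,2^{-\beta/l}\Bigr\},\qquad E_{q,\beta}=\{\alpha:2^{-\alpha}\in\mathcal D_{q,\beta}\}.
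$$

For this exponent set, $2^{-a}=1-(1-2^{-\beta})/k$. Let $R_n(w)$ be the supremum over $\mathcal H_{q,\beta}$ of the root mean squared error of $\hat\theta_w$ at $x$.

**Theorem 4.2 (Exact Exponents for Centered Forests).** *Fix $k\ge2$, $q$, $\beta$, and an error law satisfying Assumption 4. Put $r=r(E_{q,\beta})$ and $r_1=a/(2a+1)$.*

1. *The minimum of $R_n$ over single subsample sizes is $n^{-r_1+o(1)}$.*
2. *The infimum of $R_n$ over all weights is $n^{-r+o(1)}$, and $r>r_1$.*
3. *For every $\eta>0$ there are weights with $R_n\lesssim n^{-r+\eta}$ whose jackknife intervals have length $O_{\mathbb P}(n^{-r+\eta})$ and asymptotically exact coverage of $\mu(x)$, uniformly over $\mathcal H_{q,\beta}$.*
4. *As $k\to\infty$ with $q$ and $\beta$ fixed, the exponents satisfy*

$$
r_1\sim\frac{1-2^{-\beta}}{k\log2},\qquad r\asymp\frac1{\log k},\qquad\text{and, when }q=1,\quad r\sim\frac\beta{2\log_2k}.
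$$

The proof is in Appendix C. Formula (C.6) gives $r$ in closed form for $q=1$ and yields the numerical values in the introduction.

The gain uses no extra smoothness. Among the first $t$ cuts, the number that fall on a given set of $l$ coordinates is binomial with success probability $l/k$. This thinning makes the bias decay slowly with depth. It also makes the bias vary regularly with depth, which is what extrapolation needs.

## 5. Conclusion and Outlook

For learners with bounded fourth moments, the optimal rate under the bias model (2.2) is determined by a Brownian hitting probability. Classical bias correction covers the case of finitely many known exponents, which Brownian motion never hits. Larger exponent sets are costly, but they can still leave a polynomial gain over single-scale tuning. Under Assumption 3, that gain is compatible with ordinary jackknife inference for the true target.

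The results have limits. They identify exponents, and the constants may be large. The set $E$ must be specified in advance. The forest theorem assumes uniform covariates and splits that ignore the responses, and its optimality is among deterministic combinations of subsample sizes. For large $k$, estimators built for additive models are faster. A natural next problem is to determine the exponent set of forests with data-driven splits, where random feature selection produces a related thinning.

## Appendix A. General Results for Multiscale Statistics

### A.1. Notation

Put $\mathbb H=\{\operatorname{Re}\alpha>-1/2\}$. For $0<\rho<1/2$, let $p_\rho(E)$ be the probability that Brownian motion from $0$ reaches $E$ before the line $\operatorname{Re}\alpha=-\rho$. A path that reaches $E$ before $\partial\mathbb H$ stays a positive distance from $\partial\mathbb H$ until then. Hence $p_\rho(E)\uparrow p(E)$ as $\rho\uparrow1/2$.

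### A.2. Preliminary Lemmas

The first lemma is the classical two-constants theorem [19].

**Lemma A.1.** *If $H$ is analytic on $\mathbb H$ and $|H|\le G$ on $\{\operatorname{Re}\alpha\ge-\rho\}$, then*

$$
|H(0)|\le\bigl(\sup_E|H|\bigr)^{p_\rho(E)}\,G^{1-p_\rho(E)}.
$$

*Proof.* The function $\max(\log|H|,-C)$ is bounded, continuous and subharmonic on this half-plane. Apply optional stopping when Brownian motion first reaches $E$ or the line $\operatorname{Re}\alpha=-\rho$, and let $C\to\infty$. ∎

The second lemma shows that this inequality is nearly attained. It uses the standard approximation of a Green potential by Blaschke products.

**Lemma A.2.** *Let $E$ be an exponent set and $p'>p(E)$. There are $L>0$ and a real rational function $F$, with $F(\alpha)=O(|\alpha|^{-2})$ at infinity, such that*

$$
|F|\le1\text{ on }\overline{\mathbb H},\qquad|F|\le e^{-L}\text{ on }E,\qquad|F(0)|\ge e^{-p'L}.
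$$

*Proof.* Put $\tau=(p'-p(E))/2$ and $E_0=E\cap\{|\alpha+\frac12|\le e/\tau\}$. We first find $L\ge2$ and a real rational function $B$ with

$$
|B|\le1\text{ on }\overline{\mathbb H},\qquad|B|\le e^{-L}\text{ on }E_0,\qquad|B(0)|\ge e^{-(p'-\tau)L}.\tag{A.1}
$$

If $E_0$ is empty, take $B=1$ and $L=2$. Otherwise, note that a Brownian path stopped at $\partial\mathbb H$ is compact. The hitting probabilities of shrinking closed neighborhoods of $E_0$ therefore decrease to $p(E_0)\le p(E)$. Fix such a neighborhood $E_1\subset\{\operatorname{Re}\alpha>0\}$ with $p(E_1)<p'-\tau$.

We use the equilibrium representation of hitting probabilities [18]. It states that the probability of reaching the compact set $E_1$ before $\partial\mathbb H$, starting from $\alpha$, is the Green potential

$$
\int\log\Bigl|\frac{\alpha+1+\bar\xi}{\alpha-\xi}\Bigr|\,\chi(d\xi)
$$

of a finite positive measure $\chi$ on $\partial E_1$. This potential equals $1$ on $E_0$ and $p(E_1)$ at $0$.

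The integrand is continuous on $(E_0\cup\{0\})\times\partial E_1$. Approximate $\chi$ weakly by measures $N^{-1}\sum_j\delta_{\xi_j}$ on $\partial E_1$, with $N\to\infty$, and set

$$
B(\alpha)=\prod_j\frac{(\alpha-\xi_j)(\alpha-\bar\xi_j)}{(\alpha+1+\bar\xi_j)(\alpha+1+\xi_j)}.
$$

Then $B$ is real and $|B|\le1$ on $\overline{\mathbb H}$. Since $E_0$ is symmetric, $-(2N)^{-1}\log|B|$ tends to $1$ uniformly on $E_0$ and to $p(E_1)$ at $0$. For large $N$, (A.1) holds with $L=-\log\sup_{E_0}|B|$.

Now take $F(\alpha)=B(\alpha)\,(1+\tau(\alpha+\frac12))^{-\lceil L\rceil}$. The second factor has modulus at most one on $\overline{\mathbb H}$ and at most $e^{-L}$ on $E\setminus E_0$. At zero it is at least $e^{-\tau L}$. ∎

The third lemma is the argument of [10] in a form that makes uniformity explicit.

**Lemma A.3.** *Let the learner, distribution and weights depend on $n$, and let Assumption 1 hold with a fixed $M$. Suppose*

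$$
\frac Sn\Bigl(\frac{A(w)}{\|g_w\|_2}\Bigr)^4\longrightarrow0.\tag{A.2}
$$

*Then $n\sigma_n^2/\|g_w\|_2^2\to1$, $\hat\sigma_{JK}^2/\sigma_n^2\to1$ in probability, and $(\hat\theta_w-\mathbb E\hat\theta_w)/\sigma_n\rightsquigarrow\mathcal N(0,1)$.*

*Proof.* Write $A=A(w)$ and $g=g_w$. By (2.1), $\|g\|_2\le MA$. So (A.2) implies $S/n\to0$ and $SA^2/n=o(\|g\|_2^2)$.

*The linear term.* Consider the map $f\mapsto(\mathbb E[f\mid Z_i]-\mathbb Ef)_{i\le s}$, with counting measure on the index $i$. Its norm is at most $1$ on $L^2$ and at most $2$ on $L^\infty$. Riesz–Thorin interpolation gives $\|h_s^{(1)}\|_4\le\sqrt2\,Ms^{-1/4}$. Hence $\|g\|_4\le\sqrt2\,MAS^{1/4}$, and $\mathbb Eg^4/(n\|g\|_2^4)\to0$.

Lyapunov's theorem now applies to $\bar g=n^{-1}\sum_ig(Z_i)$. The jackknife variance of $\bar g$ is $\sum_i(g(Z_i)-\bar g)^2/(n(n-1))$. By Chebyshev's inequality, its ratio to $\|g\|_2^2/n$ tends to one in probability.

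*The remainder.* The statistic $\hat\theta_w$ is a U-statistic of order $S$ with kernel $\sum_sw_sU_{S,s}$. This kernel has variance at most $M^2A^2/S$. Let $Q_m$ be the sum of the Hoeffding terms of order at least two at sample size $m$. Then

$$
\mathbb EQ_m^2=\sum_{j=2}^S\binom Sj\binom mj^{-1}v_j,\qquad v_j\ge0,\quad\sum_jv_j\le M^2A^2/S.
$$

In particular, $\mathbb EQ_n^2\le M^2A^2S/n^2$. Since $Q_n$ is the average of its deleted-sample versions, its jackknife variance has expectation

$$
(n-1)\bigl(\mathbb EQ_{n-1}^2-\mathbb EQ_n^2\bigr)=\sum_{j=2}^S\frac{j(n-1)}{n-j}\binom Sj\binom nj^{-1}v_j\le\frac{4M^2A^2S}{n^2}
$$

once $S\le n/2$. Both bounds are $o(\|g\|_2^2/n)$. The standard deviation and the jackknife standard error are seminorms of the statistic, so all three claims follow. ∎

### A.3. Proof of Theorem 3.1

Put $p'=p+\eta^2<1$. If $b(E)$ is finite, take $b=b(E)$. Otherwise take $b\ge a$ with $1/(2b+1)<\eta^2$. In both cases $E'=E\cup\{\operatorname{Re}\alpha\ge b\}$ satisfies $p(E')<p'$, by a union bound and (2.3). Apply Lemma A.2 to $E'$, and define

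$$
m=\lceil(\log T)/L\rceil,\qquad W(\alpha)=\bigl(F(\alpha)/F(0)\bigr)^m.
$$

Then $W(0)=1$ and $\sup_E|W|\lesssim T^{p'-1}$.

**Step 1: Weights on the logarithmic scale.** The function $W$ is real and rational, is $O(|\alpha|^{-2})$, and has no poles in $\overline{\mathbb H}$. Thus $W(\alpha)=\int_0^\infty e^{-\alpha t}v(t)\,dt$ on $\overline{\mathbb H}$ for a real function $v$. For every $c\ge-1/2$,

$$
v(t)=\frac1{2\pi}\int_{\mathbb R}W(c+iy)\,e^{(c+iy)t}\,dy.
$$

On the line $c=-1/2$, use $|F|^m\le|F|$. On the line $c=b$, use $|F|^m\le e^{-L(m-1)}|F|$. Since $F$ is integrable on both lines,

$$
|v(t)|\lesssim\min\bigl\{T^{p'}e^{-t/2},\ T^{p'-1}e^{bt}\bigr\}.\tag{A.3}
$$

**Step 2: Integer subsample sizes.** Put $\Lambda=n^{1-r_1}$, $S=\lceil2\Lambda\rceil$, and

$$
w_s^0=\int_0^{\log\Lambda}v(t)\,\mathbb P(s_{e^t}=s)\,dt,\qquad1\le s\le S.
$$

For $\lambda\le\Lambda$, Chernoff's bound gives $\mathbb P(s_\lambda>S)\le e^{-\Lambda/3}$. By (A.3) and $W(0)=1$,

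$$
\sum_sw_s^0=1+O\bigl(T^{p'}\Lambda^{-1/2}\bigr).
$$

The error tends to zero, because (2.3) gives $p'(1+2\eta)\le1-2r_1+\eta^2+2\eta<1-r_1$. Let $w_s=w_s^0/\sum_jw_j^0$. Since $\mathbb E\sqrt{s_\lambda}\le\sqrt{2\lambda}$, the first bound in (A.3) gives $A(w)\lesssim T^{p'}\log n$.

**Step 3: The bias.** Insert (2.2) into the definition of $w^0$. This yields

$$
\Bigl|\sum_sw_s^0d_s\Bigr|\lesssim\sup_E|W|+\int_{\log\Lambda}^\infty|v(t)|e^{-at}dt+\int_0^{\log\Lambda}|v(t)|e^{-bt}dt+T^{p'}e^{-\Lambda/3}.
$$

The second term is $\lesssim T^{p'}\Lambda^{-a-1/2}\le T^{p'-1}$, because $\Lambda^{a+1/2}=n^{(a+1)/2}\ge T$. The third is $\lesssim T^{p'-1}\log n$ by (A.3). Since $T^{\eta^2}\log n\lesssim n^{\eta^2}$, we obtain (3.1).

Finally, $\eta\le1-p$. So (3.1) bounds the bias by a multiple of $n^{-r(E)}$, and (2.1) bounds $\sigma_n$ by a multiple of $n^{-r(E)+p\eta+\eta^2}\le n^{-r(E)+\eta}$. ∎

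### A.4. Proof of Theorem 3.4

Put $\delta_n=n^{\eta^2}T^{p-1}$ and $H=\sum_sw_s\phi_s$. By Assumption 3 and (3.1), we have $H(0)=1$, $\sup_E|H|\lesssim\delta_n$, and $|H|\le C_\rho\|g_w\|_2$ on $\{\operatorname{Re}\alpha\ge-\rho\}$. Lemma A.1 gives

$$
\|g_w\|_2\gtrsim\delta_n^{-p_\rho/(1-p_\rho)},\qquad p_\rho=p_\rho(E).
$$

Now $\delta_n^{-p/(1-p)}=T^pn^{-\eta^2p/(1-p)}$. Fixing $\rho$ close enough to $1/2$, we obtain the non-cancellation bound

$$
\|g_w\|_2\gtrsim T^p\,n^{-\eta^2/(1-p)}.
$$

Also, $\eta^2+\eta^2/(1-p)\le\eta^2/r(E)\le\eta/3$. Therefore

$$
\frac{A(w)}{\|g_w\|_2}\lesssim n^{\eta/3},\qquad\frac{\sqrt n\,|\mathbb E\hat\theta_w-\theta|}{\|g_w\|_2}\lesssim n^{-2\eta/3}.
$$

The first bound and $S/n\lesssim n^{-r_1}$ give (A.2). The second makes the bias negligible. Lemma A.3 and Theorem 3.1 finish the proof. Every step applies along an arbitrary sequence of learners and distributions with common constants, which gives uniformity. ∎

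## Appendix B. DNN Kernel Tools and the Lower Bound

### B.1. Proof of Theorem 4.1

The variable $U$ is uniform, and the nearest neighbor almost surely has the smallest value of $U$. For bounded $f$, put $d_s[f]=\int_0^1s(1-u)^{s-1}f(u)\,du$. Then $\theta_s-\mu(x)=d_s[\bar\mu-\mu(x)]$, and

$$
\mathbb E\,d_{s_\lambda}[f]=\int_0^1\bigl(\lambda e^{-\lambda u}+e^{-\lambda}\bigr)f(u)\,du.
$$

If $|f(u)|\le u^b$, this is $O(\lambda^{-b})$. If $f(u)=u^\alpha$ with $0<\operatorname{Re}\alpha\le b$, it equals $\Gamma(1+\alpha)\lambda^{-\alpha}+O(e^{-\lambda/2})$, and $|\Gamma(1+\alpha)|\le\Gamma(1+\operatorname{Re}\alpha)$. All constants depend only on $b$.

In (4.2), absorb the part of $\nu_b$ with $\operatorname{Re}\alpha>b$ into the remainder, and multiply the other part by $\Gamma(1+\alpha)$. This proves Assumption 2.

For Assumption 3, take $\phi_s(\alpha)=\int_0^1s(1-u)^{s-1}u^\alpha du$. Property 1 is immediate, and property 2 is the calculation just made. By Cauchy–Schwarz,

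$$
\Bigl|\sum_sw_s\phi_s(\alpha)\Bigr|=\Bigl|\int_0^1K_w(u)\,u^\alpha du\Bigr|\le(1-2\rho)^{-1/2}\|K_w\|_2\qquad(\operatorname{Re}\alpha\ge-\rho).
$$

Property 3 follows from (4.1). ∎

### B.2. Proof of Theorem 3.2

Here $U=X$ and $\bar\mu=\mu$, so the first assertion follows from Theorem 4.1.

Choose $\rho$ with $(1-p_\rho)/2<r(E)+\eta$, where $p_\rho=p_\rho(E)$. Put

$$
e_n=\frac1{\sqrt n\log n},\qquad\Delta_n=\bigl(e_n\sqrt{1-2\rho}\bigr)^{1-p_\rho}.
$$

Then $2n^{-r(E)-\eta}\le\Delta_n\le1$ for large $n$. For real $K\in L^2(0,1)$, let $H_K(\alpha)=\int_0^1K(u)u^\alpha du$. Cauchy–Schwarz and Lemma A.1 give

$$
\Delta_n\Bigl|\int_0^1K\Bigr|\le\bigl(\sup_E|H_K|\bigr)^{p_\rho}\bigl(e_n\|K\|_2\bigr)^{1-p_\rho}\le\sup_E|H_K|+e_n\|K\|_2.
$$

The right side is the support function of the convex set

$$
\Bigl\{f+\sum_j\operatorname{Re}(c_ju^{\alpha_j}):\ \|f\|_2\le e_n,\ \sum_j|c_j|\le1,\ \alpha_j\in E\Bigr\}.
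$$

By the separation theorem, the constant function $\Delta_n$ lies in the $L^2$ closure of this set. Hence some $\mu_n\in\mathcal M(E)$ has intercept $\Delta_n$ and $\|\mu_n\|_2\le2e_n$.

The Kullback–Leibler divergence between the samples under $\mu_n$ and under $0$ is $n\|\mu_n\|_2^2/2$, which tends to zero. So does their total variation distance. An estimator cannot be closer than $\Delta_n/2$ to both intercepts, which proves the first bound. Under $\mu=0$, an interval with the stated coverage contains both $0$ and $\Delta_n$ with probability at least $1-2\gamma-o(1)$. ∎

## Appendix C. Extension to Centered Forests

### C.1. Notation

The cell $C_t$ has volume $2^{-t}$ for every $\omega$. The last occupied cell therefore has depth $t$ with probability

$$
\pi_s(t)=(1-2^{-t-1})^s-(1-2^{-t})^s,
$$

independently of $\omega$. Given this event and $\omega$, the points in that cell are uniform on $C_t\setminus C_{t+1}$.

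Let $\bar\mu_t=\mathbb E_\omega[2^t\int_{C_t}\mu]$. The expected average of $\mu$ over $C_t\setminus C_{t+1}$ is $2\bar\mu_t-\bar\mu_{t+1}$. Define

$$
\Phi_s(z)=(2-z)\sum_{t\ge0}\pi_s(t)z^t,\qquad V(z)=\sum_sw_s\Phi_s(z)=\sum_{t\ge0}v_tz^t.
$$

These functions are analytic for $|z|<2$, because $\pi_s(t)\le s2^{-t}$, and they equal one at $z=1$. For every bounded $\mu$,

$$
\int K_w\,\mu=\sum_sw_s\sum_t\pi_s(t)(2\bar\mu_t-\bar\mu_{t+1})=\sum_tv_t\bar\mu_t.\tag{C.1}
$$

Let $N_j(t)$ count the cuts on coordinate $j$ among the first $t$. For $|J|=l$, the total $\sum_{j\in J}N_j(t)$ is $\operatorname{Bin}(t,l/k)$. Given that it equals $N$, the counts in $J$ are multinomial with $N$ trials and equal probabilities, whatever the value of $t$. Put

$$
V_{l,N}=\sum_tv_t\,\mathbb P\bigl(\operatorname{Bin}(t,l/k)=N\bigr)=[\zeta^N]\,V\Bigl(1-\frac lk+\frac lk\zeta\Bigr).
$$

We use the definitions of $\mathcal D_{q,\beta}$ and $E_{q,\beta}$ for every $\beta>0$. The inequality $l(1-2^{-\beta/l})\ge1-2^{-\beta}$ shows that $\max_{\mathcal D_{q,\beta}}|z|=1-(1-2^{-\beta})/k$, which is the stated value of $2^{-a}$.

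By conformal invariance, $p(E_{q,\beta})$ is the probability that Brownian motion from $1$ reaches $\mathcal D_{q,\beta}$ before the circle $|z|=\sqrt2$. This probability is continuous in $\beta$. For shrinking discs this follows from compactness of the stopped path. For growing discs it follows because a path that touches a closed disc immediately enters its interior, almost surely.

### C.2. Forest Kernel Lemmas

**Lemma C.1.** *For $z\in\mathcal D_{q,\beta}$, the sequence $(\Phi_s(z))_s$ has exponents in $E_{q,\beta}$, with constants independent of $z$.*

*Proof.* This is the usual analysis of a dyadic harmonic sum [8]. We have $|\Phi_s(z)|\le3$. With $\psi(y)=e^{-y/2}-e^{-y}$,

$$
\mathbb E\,\Phi_{s_\lambda}(z)=(2-z)\sum_{t\ge0}z^t\psi(\lambda2^{-t})+O(e^{-\lambda}).
$$

Let $\Psi_\alpha(y)=\sum_{t\in\mathbb Z}2^{\alpha(y-t)}\psi(2^{y-t})$. This function has period one. It and its first two derivatives are bounded uniformly for $\alpha$ in compact subsets of $\{\operatorname{Re}\alpha>0\}$.

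Fix $b$. If $|z|\le2^{-b}$, the sum is at most $\lambda^{-b}\Psi_b(\log_2\lambda)$ in modulus and belongs to the remainder.

Otherwise write $z=2^{-\alpha}$, with $a\le\operatorname{Re}\alpha\le b$ and $|\operatorname{Im}\alpha|\le\pi/\log2$. Adding the terms with $t<0$ changes the sum by $O(e^{-\lambda/2})$ and turns it into $\lambda^{-\alpha}\Psi_\alpha(\log_2\lambda)$. The Fourier coefficients of $\Psi_\alpha$ are absolutely summable, uniformly in $\alpha$. The resulting exponents are $\alpha+2\pi ij/\log2$, $j\in\mathbb Z$, and all lie in $E_{q,\beta}$. ∎

**Lemma C.2.** *For $0<\beta'<\beta$, Assumption 2 holds with $E=E_{q,\beta'}$, uniformly over $\mathcal H_{q,\beta}$.*

*Proof.* Define the mixed differences $\Delta_J(y_J)=\sum_{I\subset J}(-1)^{|J\setminus I|}\mu(y_I,x_{I^c})$. They vanish for $|J|>q$, and

$$
\mu(y)-\mu(x)=\sum_{1\le|J|\le q}\Delta_J(y_J),\qquad|\Delta_J(y_J)|\lesssim\min_{j\in J}|y_j-x_j|^\beta.
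$$

If the coordinates in $J$ receive $N$ cuts, one of them receives at least $N/|J|$. The conditional expectation $c_J(N)$ of the cell average of $\Delta_J$ thus satisfies $|c_J(N)|\lesssim2^{-\beta N/|J|}$, and it does not depend on $t$. By (C.1),

$$
\theta_s-\mu(x)=\sum_{1\le|J|\le q}\ \sum_{N\ge0}c_J(N)\,[\zeta^N]\,\Phi_s\Bigl(1-\frac{|J|}k+\frac{|J|}k\zeta\Bigr).
$$

Apply Cauchy's formula on $|\zeta|=2^{-\beta'/|J|}$. This gives $\theta_s-\mu(x)=\int\Phi_s(z)\,\nu(dz)$, where $\nu$ is carried by $\mathcal D_{q,\beta'}$, does not depend on $s$, and satisfies

$$
\|\nu\|\lesssim\sum_J\sum_N2^{-(\beta-\beta')N/|J|}<\infty.
$$

The representations in Lemma C.1 are measurable in $z$. Integrating them against $\nu$ proves the claim. ∎

**Lemma C.3.** *For all weights and all $N\ge0$,*

$$
|v_N|\lesssim(N+1)^k\,2^{-N/2}\,\|K_w\|_2,\tag{C.2}
$$

$$
|V_{l,N}|\lesssim(N+1)^l\,2^{\beta N/l}\,R_n(w)\qquad(1\le l\le q).\tag{C.3}
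$$

*Proof.* Let $I_{j,i}$ be the dyadic interval of length $2^{-i}$ that contains $x_j$. For an interval $I$, let $\tau_I$ be the symmetric tent function supported on $I$ with average one there. Put

$$
f_{j,i}=2\tau_{I_{j,i}\setminus I_{j,i+1}}-\tau_{I_{j,i-1}\setminus I_{j,i}},
$$

omitting the second term when $i=0$. The average of $f_{j,i}$ over $I_{j,i'}$ is one if $i'=i$ and zero otherwise. Moreover, $f_{j,i}(x_j)=0$ and $|f_{j,i}|\le4$. Its support has length at most $2^{1-i}$, and its Lipschitz constant is at most $2^{i+4}$.

For $l\le k$, split $N=N_1+\dots+N_l$ as evenly as possible, and let $f(y)=\prod_{j\le l}f_{j,N_j}(y_j)$. The average of $f$ over $C_t$ is the indicator that $N_j(t)=N_j$ for all $j\le l$. By (C.1),

$$
\int K_wf=\binom N{N_1,\dots,N_l}\,l^{-N}\,V_{l,N}.\tag{C.4}
$$

The balanced split is a mode of the multinomial law, so the factor in front of $V_{l,N}$ is at least $(N+1)^{-l}$.

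For $l=k$ we have $V_{k,N}=v_N$ and $\|f\|_2\lesssim2^{-N/2}$, so Cauchy–Schwarz gives (C.2). For $l\le q$, a fixed small multiple of $2^{-\beta N/l}f$ belongs to $\mathcal H_{q,\beta}$ and vanishes at $x$. Its absolute bias is at most $R_n(w)$, which gives (C.3). ∎

By (C.2) and (4.1), for every $\rho<1/2$,

$$
\sup_{|z|\le2^\rho}|V(z)|\le C_\rho\|g_w\|_2.\tag{C.5}
$$

Together with Lemma C.1, this proves Assumption 3 for every set $E_{q,\beta'}$, with $\phi_s(\alpha)=\Phi_s(2^{-\alpha})$.

### C.3. Proof of Theorem 4.2

**Step 1: Upper bound and inference.** Assumptions 1–3 hold with $E=E_{q,\beta'}$ for every $\beta'<\beta$, uniformly over $\mathcal H_{q,\beta}$. Apply Theorems 3.1 and 3.4 with $\beta'$ close to $\beta$ and a small tuning parameter. Continuity of $r(E_{q,\beta'})$ proves part 3 and the upper bound in part 2.

**Step 2: Lower bound for all weights.** Fix $\beta''>\beta$ and $\rho<1/2$. Summing the Taylor series with (C.3) gives $|V|\lesssim R_n(w)$ on $\mathcal D_{q,\beta''}$. By (C.5) and (2.1), $|V|\lesssim\sqrt n\,R_n(w)$ on $|z|\le2^\rho$. Apply Lemma A.1 to $H(\alpha)=V(2^{-\alpha})$. With $p_\rho=p_\rho(E_{q,\beta''})$,

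$$
1=|H(0)|\lesssim R_n(w)\,n^{(1-p_\rho)/2}.
$$

The constant does not depend on $w$. Let $\rho\uparrow1/2$ and then $\beta''\downarrow\beta$ to obtain the lower bound in part 2.

For strictness, note that $\mathcal D_{q,\beta}\subset\{|z|\le2^{-a}\}$. Its real points are at least $-2^{-\beta/k}$, and $2^{-\beta/k}<2^{-a}$ for $k\ge2$ by the arithmetic–geometric mean inequality. So $-2^{-a}\notin\mathcal D_{q,\beta}$. With positive probability, Brownian motion enters the disc $|z|\le2^{-a}$ near this point and then reaches $|z|=\sqrt2$ without ever touching $\mathcal D_{q,\beta}$. The inequality (2.3) is therefore strict.

**Step 3: A single subsample size.** We have $\mathbb E2^{-\beta N_j(t)}=2^{-at}$ and $\pi_s(t)\le\exp(-s2^{-t-1})$. Hence

$$
|\theta_s-\mu(x)|\lesssim\sum_t\pi_s(t)2^{-at}\lesssim s^{-a}.
$$

With (2.1), the choice $s\asymp n^{1/(2a+1)}$ gives risk $\lesssim n^{-r_1}$.

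Conversely, take $t=\lceil\log_2s\rceil$. Then $\pi_s(t)\ge s2^{-t-1}(1-2^{-t})^{s-1}\ge1/(4e)$. For $\mu(y)=|y_1-x_1|^\beta$, every average over a shell $C_{t'}\setminus C_{t'+1}$ is nonnegative, and the expected average at depth $t$ is $\gtrsim2^{-at}$. The bias is thus $\gtrsim s^{-a}$.

Also $\Phi_s(2^\rho)\gtrsim s^\rho$, so (C.5) and (2.1) give $\sigma_n\gtrsim s^\rho/\sqrt n$. For every $s$, the risk is therefore $\gtrsim n^{-a/(2a+2\rho)}$. Letting $\rho\uparrow1/2$ proves part 1.

**Step 4: Dependence on the dimension.** Consider a disc with real diameter $[y_-,y_+]\subset(-1,1)$. Put $\ell(y)=\operatorname{artanh}(y/\sqrt2)$ and $\ell_\pm=\ell(y_\pm)$. An automorphism of $\{|z|<\sqrt2\}$ that translates the coordinate $\ell$ makes this disc concentric with the outer circle. The hitting formula for an annulus shows that Brownian motion from $1$ reaches the disc first with probability

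$$
p=\frac{\log\tanh\bigl(\ell(1)-\frac12(\ell_++\ell_-)\bigr)}{\log\tanh\bigl(\frac12(\ell_+-\ell_-)\bigr)}.\tag{C.6}
$$

For $q=1$, this is $p(E_{1,\beta})$, with $y_\pm=1-(1\mp2^{-\beta})/k$.

If the disc has center $1-c/k$ and radius $c'/k$, with $0<c'<c$ fixed, then (C.6) gives

$$
1-p\sim\frac{\log(c/c')}{\log k}.
$$

Taking $(c,c')=(1,2^{-\beta})$ yields $r\sim\beta/(2\log_2k)$ for $q=1$. For general $q$, the set $\mathcal D_{q,\beta}$ contains that disc. It is contained in the disc with $(c,c')=(q,\,q-1+2^{-\beta})$, again because $l(1-2^{-\beta/l})\ge1-2^{-\beta}$. Thus $r\asymp1/\log k$. The asymptotic formula for $r_1$ follows from the value of $a$. ∎
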